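# Escape by Checksum: Which Conflicts End Shortcut Lock-In

Claude

*Autonomous unpublished manuscript*

## Abstract

A model captured by a spurious cue can recover if training includes examples on which the cue is wrong. With many classes, a cue can be wrong in many ways. Does it matter which ones training shows? We answer this question for a two-route model with $K$ classes. Under a strong shortcut, the core route learns an optimal vector coloring of the graph joining classes seen with a common cue. This can amount to a one-bit checksum for the cue. If conflicts shift the cue around one even cycle, gradient flow learns class parity, escapes on the training conflicts, and permanently misclassifies every other conflict. If equally frequent conflicts shift it around three-cycles, escape takes a third longer and every input is eventually classified correctly. We also determine the exact shortcut strength up to which any conflict pattern erases the shortcut under vanishing weight decay. A moderate strength $\kappa$ requires about $4\kappa^2K$ random conflict pairs, whereas $K-1$ pairs sharing one cue suffice at every strength.

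## 1 Introduction

Networks often fit their training data through cues that fail under distribution shift (Geirhos et al., 2020). Examples that contradict the cue are the natural remedy, and their supply is usually summarized by one number, the conflict rate.

Anonymous (2027) analyze this remedy in a binary model with a shortcut route and a core route. They prove that escape occurs at every positive conflict rate, and they compute its delay. Their visual tasks, however, have many classes. The 100-class task draws training conflicts uniformly and measures recovery under a cyclic swap of the cue. The binary model cannot distinguish these patterns, because a binary cue has only one wrong value.

The distinction matters because a cue narrows down the label even when it is wrong. If a color always indicates the correct digit or its successor, the parity of the digit is enough to repair it. We therefore ask: *when a model escapes, what has its core route learned, and which conflicts force it to learn the whole task?*

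We make three contributions.

1. **We show that conflict frequency does not determine recovery.** Two swaps that differ only in cycle type give 100% and 0% limiting accuracy on unseen conflicts (Section 2).
2. **We identify what is learned and when.** Under a strong shortcut the core route learns a vector coloring. For swaps, the cost of that coloring sets the escape time (Section 3).
3. **We characterize the conflicts that erase a shortcut.** We give an exact threshold for every pattern, the smallest patterns that work at all strengths, and sharp asymptotics for random patterns (Section 4).

Related work appears in Appendix A. Formal statements and proofs appear in Appendix B.

## 2 Conflict Frequency Does Not Determine Recovery

### 2.1 Extending the Two-Route Model to Many Classes

An example has a class $y$ and a cue $z$, both in $\{1,\dots,K\}$. The training law $P$ has support $E$, which contains every aligned pair $(y,y)$. Pairs with $z\ne y$ are *conflicts*, and pairs outside $E$ are *unseen*. The logit of class $k$ is

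$$f_k(y,z)=V_{ky}+U_{kz},\qquad V=A_1A_2^\top,\qquad U=\kappa A_3A_4^\top. \tag{1}$$

Here $V$ is the core route, $U$ is the shortcut route, and $\kappa>0$ is the shortcut's strength. Each $A_j$ has $K$ rows and at least $2K$ columns. The loss $L$ is the expected cross-entropy. For two symmetric classes it reduces to the two-route loss of Anonymous (2027).

Let $Z$ denote either stacked matrix $\binom{A_1}{A_2}$ or $\binom{A_3}{A_4}$. We consider two gradient flows on the factors.

- The **plain flow** has no regularization and starts from $ZZ^\top=\varepsilon^2I$ in both routes. This is the wide limit of Gaussian initialization.
- The **decayed flow** has weight decay $\lambda$ and starts anywhere with $\operatorname{rank}Z=2K$ in both routes. We let $t\to\infty$ and then $\lambda\to0$.

A *terminal rule* is a limit point of $(U,V)$ divided by its smallest training margin. These normalized parameters are eventually bounded in every case we treat. A strict inequality satisfied by all terminal rules therefore holds throughout late training.

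### 2.2 Same Frequency, Opposite Outcomes

In a *swap law*, $y$ is uniform and $z=y$ with probability $\rho\in(1/2,1)$. With probability $q=1-\rho$, the cue is the image of $y$ under a fixed permutation whose cycles all have length $n\ge3$. At fixed $K$ and $\rho$, all swap laws have the same marginals, conflict rate, number of conflict pairs, and mutual information between class and cue.

Table 1: **The cycle type decides the outcome.** Plain flow, $K$ divisible by 6, and a strong shortcut (Theorems 2 and 3). Escape times are asymptotic as $\kappa\to\infty$ and $\varepsilon\to0$.

| Swap | Escape time | Limiting accuracy, seen pairs | Limiting accuracy, unseen pairs |
|---|---|---|---|
| One $K$-cycle | $\frac{K}{4\rho q}\log\frac1\varepsilon$ | 100% | 0% |
| $K/3$ three-cycles | $\frac{K}{3\rho q}\log\frac1\varepsilon$ | 100% | 100% |

The accuracies hold for every $\rho$ and $\varepsilon$ once $\kappa$ exceeds a constant depending on $K$. For a single four-cycle the transition is exact: unseen accuracy is 100% for $\kappa<2\sqrt2$ and 0% for $\kappa>2\sqrt2$ (Proposition 1).

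> **Finding 1. Lock-in can outlast escape.** With many classes, a model can overrule the cue on every training conflict and remain wrong on every other conflict forever.

## 3 A Coloring Account of Escape

### 3.1 The Core Route Colors the Confusability Graph

Join two classes if some cue appears with both during training. Call the result the *confusability graph* $G$. The cue can separate nonadjacent classes, so the core route only has to separate adjacent ones. Define

$$c(G)=\min\Big\{\sum_y\|v_y\|^2:\ \|v_y-v_k\|^2\ge2\text{ for every edge }yk\Big\}, \tag{2}$$

and call a minimizer an *optimal coloring*. For vertex-transitive $G$, averaging the Gram matrix over automorphisms equalizes the lengths. This gives $c(G)=K(1-1/\chi_v)$, where $\chi_v$ is the vector chromatic number of Karger et al. (1998).

As $\kappa\to\infty$, the terminal core route approaches the Gram matrices of optimal colorings (Theorem 1). A complete graph yields the regular simplex familiar from neural collapse. An even cycle yields $V_{ky}=\frac12(-1)^{k-y}$, which encodes parity alone. On an unseen pair, the model then prefers the class of the right parity among the two that the cue suggests.

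### 3.2 The Coloring Cost Sets the Escape Time

Let $T_{\rm escape}$ be the last time at which some training margin is nonpositive. For swap laws under the plain flow,

$$T_{\rm escape}=(1+o(1))\,\frac{c(G)}{2\rho q}\log\frac1\varepsilon\qquad(\kappa\to\infty,\ \varepsilon\to0). \tag{3}$$

A single edge has $c(G)=1$, and this value gives the strong-shortcut limit of Equation 12 in Anonymous (2027). Even cycles cost $K/2$, and triangles cost $2K/3$.

> **Insight 1. Earlier escape can mean that less was learned.** A cheaper coloring resolves the training conflicts sooner. In Table 1, the model that escapes first is the one that never generalizes.

## 4 Which Conflicts Erase a Shortcut

This section concerns the decayed flow. We say that the shortcut is *erased* if the terminal rule has $U=0$ and $V$ equal to the simplex Gram matrix. Every pair is then classified correctly.

### 4.1 Every Pattern Has an Exact Threshold

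Define $\kappa^\star\in(0,\infty]$ by

$$\frac1{\kappa^\star}=\max_{\|U\|_*\le1}\Phi(U),\qquad \Phi(U)=\frac1K\sum_{y\ne k}\ \min_{z:(y,z)\in E}(U_{yz}-U_{kz}), \tag{4}$$

where $\|\cdot\|_*$ is the nuclear norm. The shortcut is erased below $\kappa^\star$ and retained above it. The threshold is infinite exactly when every two classes share a cue. The smallest such patterns have $K-1$ conflict pairs, all with the same cue (Theorem 4).

Table 2: **Placement matters more than count** (Theorems 4 and 5, Proposition 1).

| Pattern | Conflict pairs | $\kappa^\star$ |
|---|---|---|
| One cue shared by all classes | $K-1$ | $\infty$ |
| Random, $\log K\ll d\le\sqrt{(K\log K)/3}$ | about $dK$ | $(\frac12+o(1))\sqrt d\,e^{d^2/K}$ |
| Points and nonvertical lines of a finite plane | $K^{3/2}-K$ | $K^{3/4}$ |
| All conflicts | $K^2-K$ | $\infty$ |

For $\sqrt{\log K}\ll\kappa\ll K^{1/4}$, erasure therefore takes $(4+o(1))\kappa^2K$ random conflict pairs.

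### 4.2 More Conflicts Can Hurt

The plane pattern has far more conflicts than any swap, yet it misclassifies every unseen pair above its threshold. Even one extra conflict can do harm. Under a strong shortcut, adding a pair that links two three-cycles forces two classes to share a coloring vector. An input that was classified correctly is then misclassified (Corollary 2).

> **Finding 2. One shared cue is enough.** Showing every digit in one common color erases a color shortcut of any strength in this model.

## 5 Discussion and Conclusion

A strong shortcut acts as side information, and the core route learns the cheapest code that completes it. Escape on one swap certifies only that code. Timing and generalization both depend on the conflict pattern, so it should be reported alongside the conflict rate.

**Limitations and future work.** The routes are linear and the inputs are one-hot. Our results without weight decay need translation symmetry and isotropic initialization. The strength we require for total failure on a cycle depends on $K$, although Corollary 1 gives a partial failure uniformly in even $K$. Terminal rules record leading-order logits, so weaker class information may survive in $V$. Erasure is also stronger than correct classification, and we do not determine the accuracy of random patterns above $\kappa^\star$.

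## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A Related Work

**Shortcuts and unseen combinations.** The two-route model, the swap test, and the idea of an evidence budget come from Anonymous (2027). Nagarajan et al. (2021) show that binary max-margin classifiers can retain a spurious feature. Lippl and Stachenfeld (2025) identify a shortcut bias on unseen combinations in kernel models. Mahajan et al. (2025) train on all attribute labels and extrapolate to the affine hull of the seen combinations. With two attributes, that hull is the full grid when the class–cue graph is connected. Table 1 shows that ordinary training can reverse this ranking: the connected pattern fails and the disconnected one succeeds.

**Implicit bias and neural collapse.** The simplex geometry is due to Papyan et al. (2020), and nuclear-norm margins for factored models to Srebro et al. (2004). Lemma 1 combines standard instability and regularization-path arguments (Chizat & Bach, 2020; Rosset et al., 2003). The margin monotonicity in Lemma 2 follows Lyu and Li (2020). Garrod et al. (2025) use Hadamard symmetry to prove unregularized convergence to the simplex for one route and $K$ a power of two. We use the same symmetry principle for two routes on any finite abelian group, where modes are complex and can rotate.

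**Coding with side information.** Witsenhausen (1976) showed that zero-error coding with side information amounts to coloring a confusability graph. Up to scaling, program (2) is the realization problem of Göring et al. (2012). Our contribution is that shortcut learning solves this relaxation, together with the resulting timing law and thresholds.

## B Proofs

### B.1 Notation and the Decayed Flow

Write $\|\cdot\|$ for the operator norm, $J$ for the all-ones matrix, $\Pi=I-J/K$, and $B$ for the 0/1 matrix of $E$. For $\theta=(U,V)$, put

$$N=\tfrac12\sum_j\|A_j\|_F^2,\qquad R(\theta)=\|V\|_*+\|U\|_*/\kappa\le N.$$

Each index $i=(y,z,k)$ with $(y,z)\in E$ and $k\ne y$ has a margin $m_i=f_y(y,z)-f_k(y,z)$ and a weight $w_i=P(y,z)\operatorname{softmax}_kf(y,z)$. Let $m=\min_im_i$ and $r=\sum_iw_i$. Then

$$\langle-\nabla L(\theta),\theta'\rangle=\sum_iw_i\,m_i(\theta'),\qquad w_i\le P(y,z)e^{-m_i(\theta)}. \tag{5}$$

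Call $\theta$ *feasible* if $m\ge1$, and *optimal* if it minimizes $R$ among feasible points. The point $(0,\Pi)$ is feasible.

**Lemma 1 (Decayed flow).** *The normalized parameters are bounded as $\lambda\to0$, and every terminal rule is optimal.*

*Proof.* Bounded gradient trajectories of an analytic function converge to a critical point (Łojasiewicz, 1984). This applies to $L+\lambda N$. For the core route,

$$\dot Z=(M(t)-\lambda)Z,\qquad M=-\begin{pmatrix}0&\nabla_VL\\ \nabla_VL^\top&0\end{pmatrix}.$$

Since $Z(0)$ has rank $2K$, every solution of $\dot\zeta=(M(t)-\lambda)\zeta$ is a combination of columns of $Z(t)$, and is therefore bounded.

Suppose $\|\nabla_VL\|>\lambda$ in the limit. Choose $\nu>0$ below the top eigenvalue of $M(\infty)-\lambda$ and above the others. Let $\Sigma$ equal $1$ on the top eigenspace and $-1$ on its complement. Then $\Sigma(M(\infty)-\lambda-\nu)\succ0$, so $\frac{d}{dt}\zeta^\top\Sigma\zeta\ge2\nu\,\zeta^\top\Sigma\zeta$ for large $t$. A solution lying in the top eigenspace at such a time is unbounded, a contradiction.

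Thus the limit $\theta_\lambda$ has $\|\nabla_VL\|\le\lambda$, and likewise $\kappa\|\nabla_UL\|\le\lambda$. Hence $\langle-\nabla L,\theta'\rangle\le\lambda R(\theta')$ for all $\theta'$. Stationarity gives $\langle-\nabla L,\theta_\lambda\rangle=\lambda N\ge\lambda R(\theta_\lambda)$. By convexity, $\theta_\lambda$ minimizes $L+\lambda R$.

Let $\theta^*$ be optimal. Comparison with its multiples shows that $L(\theta_\lambda)\to0$, so $m\to\infty$. Comparison with the multiple $u=R(\theta_\lambda)/R(\theta^*)$ gives $\frac12(\min_EP)e^{-m}\le L(\theta_\lambda)\le Ke^{-u}$. Thus $m\ge u-O(1)$, and $\limsup R(\theta_\lambda)/m\le R(\theta^*)$. □

### B.2 An Evidence Budget for the Plain Flow

Suppose the classes form an abelian group and $P$ is invariant under simultaneous translation of $y$ and $z$. The two matrices $X=ZZ^\top$ obey a closed, translation-invariant system, with $\dot X=MX+XM$ for the core route. Their blocks therefore remain circulant and are diagonalized by the characters $\chi$.

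Let $x_\alpha$ range over the $2K$ eigenvalues of $V$ and $U/\kappa$. Let $g_\alpha$ be the corresponding eigenvalues of $-\nabla_VL$ and $-\kappa\nabla_UL$. On one mode, $X=\left(\begin{smallmatrix}a&x\\ \bar x&b\end{smallmatrix}\right)$, with $\dot a=\dot b=2\operatorname{Re}(g\bar x)$ and $\dot x=(a+b)g$. Hence $a=b$ and $a^2-|x|^2=\varepsilon^4$, which gives

$$\dot x_\alpha=2a_\alpha g_\alpha,\quad a_\alpha=\sqrt{|x_\alpha|^2+\varepsilon^4},\quad N=\sum_\alpha a_\alpha,\quad-\dot L=2\sum_\alpha a_\alpha|g_\alpha|^2. \tag{6}$$

By (5), $\dot N=2\sum_iw_im_i\le2K$, so $N\le2K(\varepsilon^2+t)$.

A *component* of a circulant $\theta'$ keeps one route and one conjugate pair of characters. Call $\theta'$ *harmless* if every component has all margins nonnegative. For example, $(0,V')$ is harmless when $V'$ is circulant and positive semidefinite, because its components are nonnegative multiples of $\operatorname{Re}\chi(k-y)$.

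**Lemma 2 (Evidence budget).** *If $\theta'$ is harmless, then*

$$\int_0^t\sum_iw_i\,m_i(\theta')\le\tfrac12R(\theta')\log\frac{2N(t)}{\varepsilon^2}. \tag{7}$$

*If $\theta'$ is also feasible, then $L\to0$ and $\limsup R(\theta)/m(\theta)\le R(\theta')$.*

*Proof.* For each nonzero coordinate $x'_\alpha$ of $\theta'$, set $\gamma_\alpha=\operatorname{Re}(\bar x'_\alpha g_\alpha)/|x'_\alpha|$ and $\xi_\alpha=\operatorname{Re}(\bar x'_\alpha x_\alpha)/|x'_\alpha|$. Applying (5) to its component gives $\gamma_\alpha\ge0$. Hence $\dot\xi_\alpha\ge2\gamma_\alpha\sqrt{\xi_\alpha^2+\varepsilon^4}$, and so $N\ge a_\alpha\ge\varepsilon^2\cosh(2\int\gamma_\alpha)$. Summing the resulting bounds on $\int\gamma_\alpha$ with weights $|x'_\alpha|$ proves (7).

If $\theta'$ is feasible, (7) bounds $\tau(t)=\int_0^tr$ by $O(\log t)$. Thus $\liminf r=0$. Since $r$ is the expected probability assigned to wrong classes and $L$ is nonincreasing, $L\to0$. In particular, $N\to\infty$.

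Put $\mu=\log(1/L)$. Then $m=\mu+O(1)$ and $r=L(1+O(L))$. Also, (5) gives $0\le\sum_iw_i(m_i-m)\le Ke^{-m}$. Therefore $\dot N=2L(\mu+O(1))$. Cauchy–Schwarz gives $\dot N^2\le-2N\dot L$, so eventually $\dot\mu\ge(\mu-C)\dot N/N$ for a constant $C$.

Thus $(\mu-C)/N$ is eventually positive and nondecreasing. It is bounded because $m=O(N)$, so $m/N\to\gamma>0$. It follows that $d\log N/d\tau\to2\gamma$, and (7) forces $1/\gamma\le R(\theta')$. Finally, $R/m\le N/m\to1/\gamma$. □

### B.3 Vector Coloring

Put $\Delta_V(y,k)=V_{yy}+V_{kk}-V_{yk}-V_{ky}$. If $\theta$ is feasible, $(k,z)\in E$, and $y\ne k$, then

$$f_k(y,z)-f_y(y,z)=m_{(k,z,y)}-\Delta_V(y,k)\ge1-\Delta_V(y,k). \tag{8}$$

So $(y,z)$ is strictly misclassified if $\Delta_V(y,k)<1$. If $(y,z)\in E$, the left side is at most $-1$. Hence $\Delta_V\ge2$ on the edges of $G$.

Let $Q$ and $\bar Q$ be the Laplacians of $G$ and its complement, so that $Q+\bar Q=K\Pi$. For a swap law, identify the classes with $\mathbb Z_n\times\mathbb Z_{K/n}$ and the swap with translation by $s=(1,0)$. Cue $z$ appears with classes $z$ and $z-s$. Put $\omega=2\pi\lfloor n/2\rfloor/n$ and $\beta=1-\cos\omega$, so that $\|Q\|=2\beta$.

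**Theorem 1 (Vector coloring).** *Consider the decayed flow for any law, or the plain flow for a swap law. Every terminal rule satisfies*

$$c(G)\le\|V\|_*\le c(G)+C_E/\kappa,$$

*where $C_E$ depends only on $E$. As $\kappa\to\infty$, the distance from $V$ to the Gram matrices of optimal colorings tends to zero, uniformly over these laws with support $E$ and their admissible initializations.*

*Proof.* Take a singular value decomposition $V=\sum_j\sigma_ja_jb_j^\top$, and set $S=\frac14\sum_j\sigma_j(a_j+b_j)(a_j+b_j)^\top$. Then

$$S\succeq0,\qquad\Delta_S\ge\Delta_V,\qquad\operatorname{tr}S\le\|V\|_*, \tag{9}$$

and equality in the last bound forces $V=S$. Thus any $V$ with $\Delta_V\ge2$ on edges has $\|V\|_*\ge c(G)$, with equality only at optimal Gram matrices. By compactness, it remains to prove the upper bound.

For the decayed flow, take an optimal Gram matrix $V^\circ$ and set $U^\circ_{kz}=B_{kz}-\frac12V^\circ_{kk}$. The margins are $\frac12\Delta_{V^\circ}(y,k)+1-B_{kz}\ge1$. Apply Lemma 1.

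For a swap law, any Gram matrix $S$ admissible in (2) has $2\beta\operatorname{tr}S\ge\langle Q,S\rangle\ge2K$. Define

$$V^\circ_{ky}=\frac{\cos\omega(k_1-y_1)}{\beta},\qquad U^\circ_{kz}=\frac{\cos\big(\pi(2k_1-2z_1+1)/n\big)}{\cos(\pi/n)-\cos(3\pi/n)}+\mathbf 1\{k_2=z_2\}. \tag{10}$$

The Gram matrix $V^\circ$ attains this bound, so $c(G)=K/\beta$. The point $(0,V^\circ)$ is harmless and has margin $1$ whenever $(k,z)\in E$. Each component of $U^\circ$ is maximal at both $k=z$ and $k=z-s$. So $(U^\circ,0)$ is harmless, and its margin is at least $1$ whenever $(k,z)\notin E$. Apply Lemma 2 to their sum. □

### B.4 Cycle Type

Let $W$ be $B$ with each row normalized to sum to one. For feasible $\theta$,

$$\langle Q,V\rangle\ge\operatorname{tr}Q,\qquad\langle\bar Q,V\rangle+\langle\bar QW,U\rangle\ge\operatorname{tr}\bar Q. \tag{11}$$

The first inequality sums $\Delta_V\ge2$ over edges. The second sums $m_{(y,z,k)}\ge1$ with weights $W_{yz}$ over ordered nonadjacent pairs $y,k$.

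We also use the equality case of nuclear-norm duality. If $\|Y\|\le1$ and $\langle Y,V\rangle=\|V\|_*$, then $Yb=a$ for every singular pair $(a,b)$ of $V$ with positive singular value.

**Theorem 2 (Cycle type).** *The following hold for swap laws under either flow.*

*(a) Let $n=K\ge4$. For $\kappa>\kappa_0(K)$, every terminal rule strictly misclassifies every unseen pair, except possibly those with $z=y+(K+1)/2$ when $K\equiv3\pmod4$.*

*(b) Let $n=3$, $K\ge6$, and $\kappa>1$. The terminal rule is unique and classifies all $K^2$ pairs with margin at least $1/3$.*

*Proof.* (a) We first show that $V^\circ$ in (10) is the only optimal Gram matrix. Optimality forces its range into the top eigenspace of $Q$ and makes every edge tight. For even $K$ that eigenspace is a line, which proves the claim. For odd $K$ we get $v_y=a\cos\omega y+b\sin\omega y$. Tightness makes $\|b\cos\phi-a\sin\phi\|$ equal at $K\ge3$ distinct angles modulo $\pi$. Hence $a\perp b$ and $\|a\|=\|b\|$, which again gives $V^\circ$.

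By Theorem 1, $\Delta_V(y,y+j)\to2(1-\cos j\omega)/\beta$ as $\kappa\to\infty$. The cue $z=y+j$ appears with classes $y+j$ and $y+j-1$. By (8), it suffices that this limit be below $1$ at $j$ or at $j-1$. For even $K$, it vanishes at whichever is even.

For odd $K$, put $u=\sin(\pi/2K)$. Then $\beta=2(1-u^2)$, and $\cos j\omega=(-1)^j\cos(j\pi/K)$ has absolute value at least $u$. When it is positive, the limit is at most $1/(1+u)<1$. Its sign alternates except between $j=(K-1)/2$ and $j=(K+1)/2$, where both signs equal $(-1)^{(K-1)/2}$. This leaves only the stated exception.

(b) Let $\Pi_1$ project onto vectors that sum to zero on each triple, and let $\Pi_2=\Pi-\Pi_1$. Then $Q=3\Pi_1$ and $\bar Q=K\Pi_2+(K-3)\Pi_1$. The matrix $W$ has norm one, commutes with both projections, and satisfies $\Pi_2W=\Pi_2$. Add the inequalities (11) with weights $\frac13(1-\frac{K-3}{\kappa K})$ and $\frac1{\kappa K}$ to obtain

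$$R(\theta)\ge\big\langle\Pi_1+\tfrac1\kappa\Pi_2,V\big\rangle+\tfrac1\kappa\big\langle\Pi_2+\tfrac{K-3}K\Pi_1W,U\big\rangle\ge R(\Pi_2,\Pi_1).$$

The point $(U,V)=(\Pi_2,\Pi_1)$ has logit vector $\Pi e_y$ on training pairs, so it is feasible and optimal. It is harmless because the characters in $\Pi_2$ satisfy $\chi(s)=1$. By Lemmas 1 and 2, every terminal rule attains equality above.

Duality then gives $V=\Pi_1V\Pi_1$ and $U=\Pi_2U\Pi_2$, and all constraints used in (11) are tight. Since $U$ has equal rows within each triple, every margin at $(y,y)$ equals $1$. The columns of $U+V$ sum to zero, so $U+V=\Pi$. Hence $(U,V)=(\Pi_2,\Pi_1)$.

If $y$ and $z$ lie in the same triple, the margin is $1$. Otherwise, up to a common constant, class $y$ has logit $2/3$ and every other class has logit at most $1/3$. □

**Corollary 1 (Failure at bounded strength).** *Let $n=K$ be even, and let $0<j<K$ be even. For terminal rules of the decayed flow, the mean of $f_y-f_z$ over pairs with $z=y+j$ is at most $4\sqrt2\,j^2/\kappa-1$.*

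*Proof.* The point $(B,V^\circ)$ is feasible and $\|B\|_*\le\sqrt2K$, so $\|V\|_*\le K/2+\sqrt2K/\kappa$. Write $S$ from (9) as the Gram matrix of vectors $v_y$. Then $\sum_y\|v_y+v_{y+1}\|^2\le4\operatorname{tr}S-2K\le4\sqrt2K/\kappa$. The difference $v_y-v_{y+j}$ is an alternating sum of $j$ such vectors. Cauchy–Schwarz bounds the mean of $\Delta_S(y,y+j)$ by $4\sqrt2j^2/\kappa$. Apply (8) and (9). □

**Corollary 2 (A harmful conflict).** *In Theorem 2(b), add to $E$ one pair $(y',z)$ with $y'$ outside the triple of $z$. For large $\kappa$, every terminal rule of the decayed flow misclassifies $(y',z+s)$.*

*Proof.* The graph gains the triangle $\{y',z,z-s\}$ and remains 3-colorable, so its cost is still $2K/3$. On any triangle,

$$3\sum_j\|v_j\|^2=\Big\|\sum_jv_j\Big\|^2+\sum_{j<k}\|v_j-v_k\|^2\ge6.$$

An optimal coloring attains equality on each original triangle. Each of these therefore sums to zero and has squared lengths $2/3$. Equality then holds on the new triangle too, so $v_{y'}=v_{z+s}$. Apply Theorem 1 and (8) with $k=z+s$. □

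### B.5 Escape Time

**Theorem 3 (Escape time).** *For a fixed swap law under the plain flow, Equation 3 holds as $\kappa\to\infty$ and $\varepsilon\to0$ at any relative rates.*

*Proof.* Write $\Lambda=\log(1/\varepsilon)$, $c=c(G)$, and $H=-\rho\log\rho-q\log q$. Fix a small $\delta>0$, and take $\kappa$ large and $\varepsilon$ small in terms of $\delta$. Implied constants depend only on the law.

Split $r=r_{\rm in}+r_{\rm out}$ according to whether $(k,z)\in E$. Apply (7) separately to the two routes in (10), using $N\le2K(\varepsilon^2+t)$. This gives

$$\int_0^{\Lambda^2}r_{\rm in}\le(1+\delta)c\Lambda,\qquad\int_0^{\Lambda^2}r_{\rm out}=O(\Lambda/\kappa). \tag{12}$$

*Capture.* We claim that for some $\eta=\eta(\delta)>0$, the conditions $\|V\|\le\eta$, $r_{\rm out}\le\eta$, and $L\ge H+\delta$ imply $-\dot L\ge\eta$.

Let $b=U_{zz}-U_{z-s,z}$, and let $\sigma$ be the logistic function. The first two conditions give $L=-\rho\log\sigma(b)-q\log\sigma(-b)+O(\eta)$. For small $\eta$, the third then bounds $|\rho-\sigma(b)|$ below in terms of $\delta$. Column $z$ of $-\nabla_UL$ equals

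$$\tfrac1K(\rho-\sigma(b))(e_z-e_{z-s})+O(\eta).$$

Every shortcut mode with $\chi(s)\ne1$ therefore has $|g_\alpha|\ge c_\delta\kappa$, for some $c_\delta>0$.

Class $z+s$ has probability $O(\eta)$ under cue $z$, so column $z$ of $U$ varies by at least $1$ along its cycle. One of these modes must then have $|x_\alpha|\ge1/(2\kappa)$. By (6), $-\dot L\ge c_\delta^2\kappa$, which proves the claim.

Since $\|\nabla_VL\|\le2$, we have $\|V\|\le\varepsilon^2\sinh4t\le\varepsilon$ for $t\le\Lambda/4$. The set of times up to $\Lambda^2$ with $r_{\rm out}>\eta$ has measure $O(\Lambda/(\kappa\eta))$. The set with $-\dot L\ge\eta$ has measure at most $(\log K)/\eta$. Thus $L\le H+\delta$ from some time $t_1\le\delta\Lambda$ onward.

*Plateau.* Let $t_2\le\infty$ be the first time that $\|V\|=\delta$. Between $t_1$ and $t_2$, $L(U,0)\le H+3\delta$. By Pinsker's inequality, the predicted distribution is within $O(\sqrt\delta)$ of $P(\cdot\mid z)$. The model therefore follows the cue, and

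$$r_{\rm in}=2\rho q+O(\sqrt\delta),\qquad-\nabla_VL=\tfrac{\rho q}KQ+O(\sqrt\delta).$$

As $\|Q\|=2K/c$, core modes have $|g_\alpha|\le2\rho q/c+O(\sqrt\delta)$. By (6), $\operatorname{arsinh}(|x_\alpha|/\varepsilon^2)$ grows at rate at most $2|g_\alpha|$. Hence

$$(2-\delta)\Lambda\le4t_1+\big(4\rho q/c+O(\sqrt\delta)\big)t_2.$$

For a suitable constant $C$, this gives $T_{\rm escape}\ge t_2\ge t_3:=(1-C\sqrt\delta)c\Lambda/(2\rho q)$.

*Escape.* The plateau uses almost the whole budget, since $\int_{t_1}^{t_3}r_{\rm in}\ge(1-O(\sqrt\delta))c\Lambda$. By (12), $\int_{t_3}^{\Lambda^2}r=O(\sqrt\delta\Lambda)$. While $L\ge(q/K)\log2$, the quantity $r$ is bounded below by a positive constant depending only on the law. So $L$ falls below this level by time $t_3+O(\sqrt\delta\Lambda)$. From then on, every training pair gives its class probability above $1/2$. Let $\delta\to0$. □

### B.6 The Erasure Threshold

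**Theorem 4 (Erasure).** *Consider the decayed flow for any law.*

*(a) If $\kappa<\kappa^\star$, the only terminal rule is $(0,\Pi)$. This also holds for the plain flow when $P$ is translation invariant.*

*(b) If $\kappa>\kappa^\star$, every terminal rule has $U\ne0$.*

*(c) We have $\kappa^\star\ge K/\|\bar QW\|$, and $\kappa^\star=\infty$ if and only if $G$ is complete. Completeness requires at least $K-1$ conflict pairs. With exactly $K-1$, it holds if and only if they share one cue.*

*Proof.* Let $h_{ky}=\min_{z:(y,z)\in E}(U_{yz}-U_{kz})$. Then $h_{yy}=0$ and $\langle\Pi,h\rangle=-\Phi(U)$. Feasibility says exactly that $V_{yy}-V_{ky}\ge1-h_{ky}$ for $k\ne y$.

(a) Summing these constraints gives $\|V\|_*\ge\langle\Pi,V\rangle\ge K-1-\Phi(U)$. Hence

$$R(\theta)\ge K-1+(1/\kappa-1/\kappa^\star)\|U\|_*.$$

Since $R(0,\Pi)=K-1$, an optimal point has $U=0$, $V=\Pi V\Pi$, and all margins equal to $1$. Thus $V=\Pi$. Apply Lemma 1, or Lemma 2 with the harmless point $(0,\Pi)$.

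(b) Choose $U$ with $\Phi(U)>\|U\|_*/\kappa$. For $u>0$, set $V_u=\Pi(I+uh)$. Then $(uU,V_u)$ is feasible. Since $V_u$ has rank at most $K-1$,

$$\|V_u\|_*\le\tfrac12\big(K-1+\|V_u\|_F^2\big)=K-1-u\Phi(U)+O(u^2).$$

For small $u$ this gives $R<K-1$, which no feasible point with zero shortcut route attains.

(c) Adjacent classes satisfy $h_{ky}+h_{yk}\le0$. For nonadjacent classes, bound each minimum by its $W$-average. This gives $K\Phi(U)\le\langle\bar QW,U\rangle$ and the stated bound, which is infinite for complete $G$. Conversely, $K\Phi(B)$ counts the ordered nonadjacent pairs, so $\kappa^\star$ is finite for every other $G$.

Completeness makes the bipartite class–cue graph connected, so $|E|\ge2K-1$. At equality it is a tree. Let $z$ be a cue shared by two classes. If a third class missed $z$, its shared cues with those two would close a cycle. Hence $z$ appears with every class. The converse is immediate. □

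For the plane pattern, let $p$ be prime and $K=p^2$. Classes are points of $\mathbb F_p^2$, cues are nonvertical lines, and $E$ is incidence. Label a line of slope $a$ by its point with first coordinate $a$, so that $E$ contains the aligned pairs. For $p=2$ this is the support of the four-cycle swap.

**Proposition 1 (An all-or-nothing transition).** *For the plane pattern, $\kappa^\star=K^{3/4}$. Above this threshold, every terminal rule of the decayed flow strictly misclassifies every unseen pair. The same holds for the plain flow on the four-cycle swap.*

*Proof.* Here let $\Pi_1$ project onto mean-zero functions of the first coordinate, and let $\Pi_2=\Pi-\Pi_1$. Counting lines gives $BB^\top=p\Pi_2+J$ and $\bar Q=p\Pi_2$. Thus $\|\bar QW\|=\|\Pi_2B\|=\sqrt p$, and $\kappa^\star\ge p^{3/2}$.

Now suppose $u=p^{3/2}/\kappa<1$. Adding (11) with weights $1/K$ and $u/K$ gives

$$R(\theta)\ge\big\langle\Pi-\tfrac{1-u}p\Pi_2,V\big\rangle+\tfrac1\kappa\big\langle\Pi_2B/\sqrt p,U\big\rangle\ge K-p+u(p-1).$$

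The point $(\Pi_2B,p\Pi_1)$ attains this value, which is below $K-1$. It is feasible because its logits are $\mathbf1\{k\in z\}+\mathbf1\{k_1=y_1\}-2/p$. For $p=2$ it is also harmless, since each route is a single component.

Terminal rules therefore attain equality, and duality gives $V=\Pi_1V\Pi_1$. Any nonvertical line missing $y$ contains a point $k\ne y$ with $k_1=y_1$. Then $\Delta_V(y,k)=0$, and (8) applies. □

### B.7 Random Conflicts

We use two published results.

- Let $X$ be a symmetric $n\times n$ matrix whose entries are independent up to symmetry, centered, and bounded by $1$. Suppose the variances in each row sum to at most $d$. For $0<\eta\le1/2$ and $t\ge0$, we have $\Pr(\|X\|\ge2(1+\eta)\sqrt d+t)\le ne^{-t^2/C_\eta}$ (Latała et al., 2018, Section 4).
- Let $S_\ell$ be the orthonormal polynomials of the semicircle law $\nu$ on $[-2,2]$. Then $\int S_{\ell_1}\cdots S_{\ell_j}\,d\nu$ counts the noncrossing pairings of consecutive blocks of sizes $\ell_1,\dots,\ell_j$ with no pair inside a block (de Sainte-Catherine & Viennot, 1985).

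**Theorem 5 (Random conflicts).** *Include each conflict pair in $E$ independently with probability $p=d/K$. If $K\to\infty$, $d/\log K\to\infty$, and $d^2\le\frac13K\log K$, then*

$$\frac{\kappa^\star}{\frac12\sqrt d\,e^{d^2/K}}\to1\quad\text{in probability.}$$

*Proof.* Put $\psi=e^{-d^2/K}\ge K^{-1/3}$. Obtain $B$ from an i.i.d. Bernoulli($p$) matrix $B'$ by setting the diagonal to one.

*Lower bound.* Let $E_y$ be the set of cues of class $y$. By Chernoff bounds, with probability $1-o(1)$, all distinct classes $y,y'$ satisfy

$$|E_y|=d+O(\sqrt{d\log K}),\qquad|E_y\cup E_{y'}|=2d+O(\sqrt{d\log K}).$$

Condition on rows $y$ and $y'$. Each class $k\notin E_y\cup E_{y'}$ is, independently, nonadjacent to $y$ with probability $(1-p)^{|E_y|}=(1+o(1))\psi$. It is nonadjacent to both with probability $(1+o(1))\psi^2$. Every other class is equal or adjacent to $y$ or $y'$, and there are only $O(d)=o(K\psi)$ of them.

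Since $K\psi^2\gg\log K$, Chernoff bounds apply again. With probability $1-o(1)$, the complement of $G$ has all degrees $(1+o(1))K\psi$ and all codegrees $(1+o(1))K\psi^2$.

Its adjacency matrix $\bar A$ then satisfies $\|\bar A^2-K\psi^2J\|=o(K^2\psi^2)$, so $\|\bar A\Pi\|=o(K\psi)$. As $\bar Q=\bar Q\Pi$, we obtain $\|\bar Q\|\le(1+o(1))K\psi$.

Let $D=\operatorname{diag}(|E_y|)$. Since $\bar QW$ annihilates constant vectors, $\bar QW=\bar QD^{-1}(B-pJ)\Pi$. The cited norm bound, applied to the symmetric dilation of $B'-pJ$, gives $\|B-pJ\|\le(2+o(1))\sqrt d$ with probability $1-o(1)$. On the intersection $\Omega$ of these events, Theorem 4(c) yields

$$\kappa^\star\ge(1-o(1))\sqrt d/(2\psi). \tag{13}$$

*A test matrix.* For the upper bound, we reduce the nuclear norm of $B$ by slightly changing its zero entries. Fix $\eta\in(0,1)$. Choose an odd polynomial $\phi=\sum_\ell a_\ell S_\ell$ with $a_1=\int x\phi\,d\nu=1$ and $\int|\phi|\,d\nu\le\frac12+\eta$. One is obtained by truncating the expansion of an odd step function supported near $\pm2$.

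Let $Y$ be the $2K\times2K$ symmetric dilation of $(B'-pJ)/\sqrt d$. Let $Y^{(\ell)}_{ab}$ be the sum, over self-avoiding paths of length $\ell$ from $a$ to $b$, of the product of the entries of $Y$ along the path. Set $F=\sum_\ell a_\ell Y^{(\ell)}$.

Expand $\frac1{2K}\mathbb E\operatorname{tr}(Y^{(\ell_1)}\cdots Y^{(\ell_j)})$ over closed walks of total length $\ell$. A walk contributes only if it uses each of its edges at least twice. A shape with $v$ vertices and $e$ edges contributes $O(K^{v-1-e}d^{\,e-\ell/2})$. Only trees traversed exactly twice survive, each with limit $1$.

These walks correspond to noncrossing pairings, and self-avoidance forbids exactly the pairs inside a block. The moments of the expected spectral law of $F$ therefore converge to $\int\phi^j\,d\nu$. The limit law is compactly supported, so $\mathbb E\|F\|_*/(2K)\to\int|\phi|\,d\nu$. The class–cue block $F_0$ of $F$ thus satisfies

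$$\mathbb E\|\sqrt dF_0\|_*\le(\tfrac12+\eta+o(1))K\sqrt d. \tag{14}$$

Write $\sqrt dF_0=B'-pJ+T$, where $T$ collects the paths of length $\ell\ge3$. In $\mathbb E(Y^{(\ell)}_{yz})^4$, a contributing shape has $e\le2\ell$ and contributes $O(K^{v-2-e}d^{\,e-2\ell})$. If it is a tree, the four paths coincide and $e=\ell$. Otherwise $v\le e$. Hence $\mathbb E(Y^{(\ell)}_{yz})^4=O(K^{-1}d^{-\ell}+K^{-2})$, and

$$\mathbb E\sum_{y,z}T_{yz}^4=O(K/d+d^2)=o(Kd).$$

Form $T'$ by zeroing the entries of $T$ that lie in $E$ or exceed $\eta$ in absolute value. Then

$$\mathbb E\|T-T'\|_F^2\le\Big(\mathbb E|E|\cdot\mathbb E\sum T_{yz}^4\Big)^{1/2}+\eta^{-2}\,\mathbb E\sum T_{yz}^4=o(Kd),$$

so $\mathbb E\|T-T'\|_*=o(K\sqrt d)$. Also, $\|B-B'\|_*\le K$ and $\|pJ\|_*=d$. Thus $U=B+T'$ satisfies the bound in (14).

*Upper bound.* The matrix $U$ equals $1$ on $E$ and is at most $\eta$ elsewhere. Every term of $\Phi(U)$ is therefore nonnegative, and nonadjacent pairs give terms of at least $1-\eta$. On $\Omega$, this yields $\Phi(U)\ge(1-\eta-o(1))K\psi$.

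Let $\Xi=2\psi\kappa^\star/\sqrt d$. Since $\kappa^\star\le\|U\|_*/\Phi(U)$, we have $\limsup\mathbb E[\Xi\mathbf1_\Omega]\le(1+2\eta)/(1-\eta)$ for every $\eta$. By (13), $\Xi\ge1-o(1)$ on $\Omega$. Hence $\mathbb E[|\Xi-1|\mathbf1_\Omega]\to0$, which proves the theorem. □
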